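\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dem}{dem}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\PP}{\ensuremath{\mathrm{P}}}
\newcommand{\kk}{\mathbf{k}}

\title{The Approximability of Undirected Splittable Flow\\
with a Fixed Number of Commodities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study flows of $h$ commodities in an undirected graph, where commodity
$i$ is sent in $k_i$ chunks, $h$ is fixed and the $k_i$ are part of the
input. For two commodities and chunks of equal size, Eisenschmidt and Haus
showed that the best approximation ratio is $1/2$ unless $\PP=\NP$. We prove
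that no ratio independent of $h$ is possible: for every sufficiently large
fixed $h$, it is \NP-hard to achieve a certain ratio of order
$\log\log\log h/\log\log h$. This holds for total and for concurrent flow,
with equal or arbitrary chunk sizes. The underlying theorem states that for
every $C$ there is a fixed number of terminal pairs for which it is \NP-hard
to distinguish demands that can be routed on edge-disjoint paths from demands
that need congestion greater than $C$. For three commodities, on the other
hand, we show that the cut condition implies an integral routing with
congestion $2$. Hence for equal chunks the optimal ratio $1/2$ extends to
three commodities.
\end{abstract}

\section{Introduction}

The $k$-splittable flow problem of Baier, K\"ohler and Skutella~\cite{BKS}
asks for a large flow that uses only a prescribed number of paths.
Eisenschmidt and Haus~\cite{EH} studied it for two commodities in undirected
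graphs. We ask what remains of their approximation guarantee when two is
replaced by a larger constant.

Throughout, $G=(V,E)$ is an undirected graph, possibly with parallel edges,
with capacities $u_e\in\mathbb Z_{\ge0}$. Commodity $i\in[h]=\{1,\dots,h\}$
has terminals $s_i\ne t_i$. Paths are simple and logarithms have base $2$.

\begin{definition}[splittable flow]
Let $\kk=(k_1,\dots,k_h)$ be a vector of positive integers. A
\emph{$\kk$-splittable flow} consists of $k_i$ not necessarily distinct
$s_i$--$t_i$-paths for each $i$, with nonnegative flow values that together
respect the capacities. It is \emph{uniform} if paths of the same commodity
have the same value, and \emph{totally uniform} if all paths have the same
value.
\end{definition}

\begin{definition}[objectives]
Let $v_i$ be the amount of commodity $i$ that is sent. The \emph{total flow}
is $\sum_iv_i$. For demands $d_i>0$, the \emph{concurrent flow} is
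$\min_iv_i/d_i$. An algorithm has \emph{ratio} $\alpha\le1$ if it always
achieves at least $\alpha$ times the maximum.
\end{definition}

For totally uniform flows both objectives amount to maximizing the common
path value. This is an integral multiflow problem, for which we use the
following terms.

\begin{definition}[routing]
A \emph{routing} is a multiset of paths, each of which joins the two
terminals of a commodity. The \emph{load} of an edge is the number of paths
that contain it. The routing has \emph{congestion at most $C$} if every edge
$e$ has load at most $Cu_e$.
\end{definition}

For one commodity the totally uniform problem can be solved in polynomial
time~\cite{BKS}, so treating the commodities separately gives ratio $1/h$.
It can also be solved exactly when $\sum_ik_i$ is fixed, by the disjoint paths
algorithm of Robertson and Seymour~\cite{RS}. For $h=2$, Eisenschmidt and Haus
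obtain ratio $1/2$ from Hu's two-commodity flow theorem~\cite{Hu}. They deduce
from the work of Even, Itai and Shamir~\cite{EIS} that every larger ratio is
\NP-hard. A variant of the reduction in~\cite{EIS} shows that one unbounded
$k_i$ already suffices for this.

\begin{lemma}\label{lem:half}
Let $h\ge2$ and $\alpha>1/2$. It is \NP-hard to achieve ratio $\alpha$ for
totally uniform flow, even with unit capacities and $k_2=\dots=k_h=1$.
\end{lemma}

\begin{proof}
Take a formula with $n$ variables and $m$ clauses of three literals each. Let
$s_2=z_0,z_1,\dots,z_n=t_2$ be vertices. Join $z_{j-1}$ to $z_j$ by two new
paths, one for each literal of the $j$th variable. For each occurrence $o$ of
a literal, its path contains an edge $a_ob_o$ between two inner vertices
reserved for $o$. For each clause add vertices $y,y'$, two edges $s_1y$ and
two edges $y't_1$. For each occurrence $o$ in this clause add a vertex $p_o$
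adjacent to $y,t_1,a_o$ and a vertex $q_o$ adjacent to $s_1,y',b_o$. Put
$k_1=5m$, and give each commodity $i\ge3$ a separate edge.

If the formula is satisfiable, route commodity $2$ along the false literals.
In each clause use $s_1q_ob_oa_op_ot_1$ for one true occurrence, and use
$s_1yp_ot_1$ and $s_1q_oy't_1$ for each of the other two. These paths are
edge-disjoint.

Conversely, suppose that edge-disjoint paths exist. Those of commodity $1$
use all edges at $s_1$ and $t_1$, and hence all but one edge at each vertex
$y,y',p_o,q_o$. So commodity $2$ runs along one literal of each variable, and
we declare these literals false. In each clause three paths end with an edge
$p_ot_1$, and at most two of them pass through $y$. One therefore passes
through a vertex $a_o$, whose literal must be true.

Thus the optimal path value is $1$ if the formula is satisfiable and at most
$1/2$ otherwise.
\end{proof}

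As far as we know, no stronger inapproximability bound was known for this
problem for any fixed $h$. The hardness results for fixed $h$, such as those
of Naves~\cite{Naves} for planar graphs and of Bentert et al.~\cite{Bentert}
for digraphs, concern exact feasibility. Large gaps are known when the number
of terminal pairs grows with the number $n$ of vertices. In that case
congestion cannot be approximated within a factor
$\Omega(\log\log n/\log\log\log n)$ unless \NP\ has randomized
quasi-polynomial algorithms, by the work of Andrews and Zhang~\cite{AZ} and
Andrews et al.~\cite{ACG}. These results leave open the possibility that, for
every fixed $h$, ratio $1/2$ can be achieved in polynomial time.

Our main result, Theorem~\ref{thm:main}, excludes this possibility for $1/2$
and for every other constant, unless $\PP=\NP$. It gives a gap of order
$\log\log h/\log\log\log h$ for each sufficiently large fixed $h$, by a
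deterministic polynomial reduction. In Section~\ref{sec:nonuniform} we show
that the gap persists for arbitrary chunk sizes and for algorithms that may
use a constant factor more paths. We also obtain a gap $(\log h)^{\Omega(1)}$
for maximum half-integral multiflow. First, in Section~\ref{sec:three}, we
prove that ratio $1/2$ is attainable for $h=3$, although Hu's theorem fails
there.

We do not determine the least $h$ for which ratio $1/2$ is hard, nor the exact
dependence of the best ratio on $h$. The integer flow-cut gap is known to be
at most polylogarithmic in the number of terminals; see the discussion
in~\cite[Section~1]{CSW}.

\section{Totally uniform flows with three commodities}\label{sec:three}

For $S\subseteq V$ let $\delta(S)$ be the set of edges with exactly one end in
$S$. Given positive integral demands $d_i$, let $\dem(S)$ be the sum of the
$d_i$ over the commodities with exactly one terminal in $S$. The \emph{cut
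condition} requires $u(\delta(S))\ge\dem(S)$ for all $S$. A set $S$ is
\emph{tight} if equality holds. The cut bound of~\cite{BKS,EH} extends to
three commodities as follows.

\begin{definition}[cut value]
The \emph{cut value} $c_\kk(G)$ is the largest $x>0$ such that the capacities
$\lfloor u_e/x\rfloor$ satisfy the cut condition for the demands $d_i=k_i$.
It is $0$ if there is no such $x$.
\end{definition}

An edge $e$ can carry at most $\lfloor u_e/x\rfloor$ paths of value $x$. So
$c_\kk(G)$ bounds the path value of every totally uniform flow. To reach half
of this bound we use the Eulerian form of Hu's theorem.

\begin{proposition}[Rothschild and Whinston~\cite{RW}; see
{\cite[Chapter~71]{Schrijver}}]\label{prop:RW}
Suppose that two commodities with integral demands and capacities satisfy the
cut condition, and that $u(\delta(\{v\}))+\dem(\{v\})$ is even for every
vertex $v$. Then the demands have a routing of congestion at most $1$, and it
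can be found in polynomial time.
\end{proposition}

The idea is to double the capacities and route the third commodity first.
What remains is Eulerian away from the terminals. To repair the parity at the
terminals we need some slack on the cuts, which the next two lemmas provide.
In both lemmas we assume that $h=3$, that the cut condition holds, and that
edges of capacity $0$ have been deleted.

\begin{lemma}\label{lem:avoid}
Let $Z_1,\dots,Z_m$ be disjoint tight sets that contain neither $s_3$ nor
$t_3$, and let $Z$ be their union. Then $G-Z$ has an integral
$s_3$--$t_3$-flow of value $d_3$.
\end{lemma}

\begin{proof}
Form a graph on $[m]$ with an edge $jl$ for each commodity that has one
terminal in $Z_j$ and the other in $Z_l$, where $j\ne l$. This graph has no
loops and at most two edges, so it is bipartite. Let $Z'$ and $Z''$ be the
unions of the sets in its two colour classes.

Let $Y\subseteq V\setminus Z$ contain $s_3$ but not $t_3$, and put
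$Y'=Y\cup Z'$ and $Y''=Y\cup Z''$. A pair of vertices with exactly one member
in $Z$ is separated by exactly one of $Y',Y''$. A pair inside $Z$ is separated
by both if it meets both $Z'$ and $Z''$, and by neither otherwise. Applying
this to the edges and to the terminal pairs gives
\begin{align*}
u(\delta(Y'))+u(\delta(Y''))
  &\le 2u(\delta_{G-Z}(Y))+\sum_ju(\delta(Z_j)),\\
\dem(Y')+\dem(Y'')&\ge 2d_3+\sum_j\dem(Z_j).
\end{align*}
The two sums over $j$ are equal. The cut condition therefore implies
$u(\delta_{G-Z}(Y))\ge d_3$, and the claim follows from the max-flow min-cut
theorem.
\end{proof}

Write $\dem_{12}(S)$ for the contribution of commodities $1$ and $2$ to
$\dem(S)$.

\begin{lemma}\label{lem:slack}
In polynomial time one can find an integral $s_3$--$t_3$-flow of value $d_3$,
with edge loads $f_e\le u_e$, such that $u'=2u-f$ satisfies
\begin{equation}\label{eq:slack}
u'(\delta(X))>\dem_{12}(X)\qquad\text{whenever }\dem_{12}(X)>0 .
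\end{equation}
\end{lemma}

\begin{proof}
We maintain a family $Z_1,\dots,Z_m$ as in Lemma~\ref{lem:avoid}, initially
empty, and compute a flow $f$ in $G-Z$. Condition~\eqref{eq:slack} can be
tested with one minimum cut computation for each bipartition of the terminals.
Suppose that $X$ violates it. Then equality holds throughout
\[
u'(\delta(X))\ge u(\delta(X))\ge\dem(X)\ge\dem_{12}(X).
\]
So $X$ is tight, $X$ does not separate $s_3$ from $t_3$, and $f_e=u_e>0$ for
all $e\in\delta(X)$. By passing to the complement we may assume that
$s_3,t_3\notin X$. The cut $\delta(X)$ is nonempty and none of its edges has
an end in $Z$. In particular $X\not\subseteq Z$.

Since no edge joins $Z_j\cap X$ to $Z_j\setminus X$, we have
\[
u(\delta(Z_j))=u(\delta(Z_j\cap X))+u(\delta(Z_j\setminus X))
\ge\dem(Z_j\cap X)+\dem(Z_j\setminus X)\ge\dem(Z_j).
\]
As $Z_j$ is tight, so is $Z_j\setminus X$. We replace the family by $X$ and
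the nonempty sets $Z_j\setminus X$, and repeat. The union $Z$ grows each time,
so there are at most $|V|$ repetitions.
\end{proof}

\begin{theorem}\label{thm:three}
If three commodities with integral demands and capacities satisfy the cut
condition in an undirected graph, then the demands have a routing of
congestion at most $2$. It can be found in polynomial time, with paths listed
by multiplicity.
\end{theorem}

\begin{proof}
Number the commodities so that $d_3$ is even unless all three demands are odd.
Take $f$ and $u'$ from Lemma~\ref{lem:slack}. If $d_3$ is odd, add an
artificial edge $s_3t_3$ of capacity $1$ to $u'$. Call the resulting
capacities $u''$. By flow conservation, every vertex has even degree under
$u''$, and hence every cut has even capacity.

For $i=1,2$ put $d_i'=2\lceil d_i/2\rceil$, and let $\dem'$ refer to these two
demands. If $\dem'(X)>0$, then~\eqref{eq:slack} gives
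\[
u''(\delta(X))\ge\dem_{12}(X)+1\ge\dem'(X)-1 .
\]
Both $u''(\delta(X))$ and $\dem'(X)$ are even, so
$u''(\delta(X))\ge\dem'(X)$. By Proposition~\ref{prop:RW} we can route $d_1'$
and $d_2'$ within $u''$.

If the artificial edge is present, then $d_i'=d_i+1$ for both $i=1,2$. At most
one path uses that edge, and we discard it. In either case at least $d_1$ and
$d_2$ paths remain in $G$. We drop surplus paths and add a path decomposition
of $f$. The load of $e$ is at most $u'_e+f_e=2u_e$.
\end{proof}

\begin{corollary}\label{cor:three}
For three commodities, a totally uniform $\kk$-splittable flow with path value
$c_\kk(G)/2$ can be computed in polynomial time. This gives ratio $1/2$, which
is best possible unless $\PP=\NP$.
\end{corollary}

\begin{proof}
Truncating the capacities $\lfloor u_e/x\rfloor$ at $k_1+k_2+k_3$ does not
affect the cut condition. Hence a positive cut value has the form $u_e/j$ with
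$1\le j\le k_1+k_2+k_3$. We find it by a binary search over $j$ for each edge,
testing the cut condition with a constant number of minimum cuts. If
$x=c_\kk(G)>0$, we apply Theorem~\ref{thm:three} to the capacities
$\lfloor u_e/x\rfloor$ and send $x/2$ along each path. Optimality follows from
Lemma~\ref{lem:half}.
\end{proof}

\section{Totally uniform flows with many commodities}\label{sec:many}

From now on all capacities are $1$. In the reductions of~\cite{AZ,ACG}, each
terminal pair has a few intended paths. Other paths are mostly long, and there
is too little capacity for many long paths. We use this principle too.

To obtain a fixed number of commodities, one could try to merge the terminals
of such an instance into a fixed number of vertices. The merged terminals,
however, have large degree and give the other commodities short unintended
paths. We deal with this in two steps. First, our graph maps onto a fixed
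graph of large girth, so that a detour through a terminal allows a short path
to change from one intended path to another but not to skip ahead. Second, we
repeat all constraints more often than a typical path can afford such detours.
The instance from which we reduce need not have large girth.

We start from the following standard consequence of the PCP
theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}, applied to the
regular formulas of Feige~\cite{Feige}. A \emph{label cover instance} consists
of a biregular bipartite graph with sides $U,W$, label sets
$\Sigma_U,\Sigma_W$, and a map $\pi_{vw}\colon\Sigma_U\to\Sigma_W$ for each
edge $vw$ with $v\in U$, $w\in W$. A labelling $\ell$ \emph{satisfies} $vw$ if
$\pi_{vw}(\ell(v))=\ell(w)$.

\begin{proposition}[label cover]\label{prop:LC}
There is an absolute constant $a$ such that for every fixed $\eta\in(0,1/2]$
the following is \NP-hard. Given a label cover instance whose degrees and
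label set sizes are at most $\eta^{-a}$, distinguish whether some labelling
satisfies all edges or every labelling satisfies at most an $\eta$-fraction of
them.
\end{proposition}

We pass to a conflict graph in the manner of Feige et al.~\cite{FGLSS}, and
apply the usual list decoding argument.

\begin{lemma}\label{lem:conflict}
For every integer $C\ge1$ and every $\theta\in(0,1]$ there is an integer
$\Delta\le(2C/\theta)^{O(1)}$ for which the following is \NP-hard. Given an
integer $k\ge1$ and a graph $\Gamma$ of maximum degree at most $\Delta$ on a
vertex set $\Lambda$ with $|\Lambda|\le\Delta k$, distinguish between these
cases:
\begin{enumerate}
\item[(i)] $\Gamma$ has an independent set of size $k$;
\item[(ii)] every set of at least $\theta k$ vertices contains a clique of
size $C+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:LC} with $\eta=\theta/(2C^2)$. Put $k=|U|$ and
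$\Lambda=U\times\Sigma_U$. Two distinct vertices $(v,\sigma)$ and
$(v',\sigma')$ are adjacent if $v=v'$, or if $v$ and $v'$ have a common
neighbour $w$ with $\pi_{vw}(\sigma)\ne\pi_{v'w}(\sigma')$. We can take
$\Delta=\lceil2\eta^{-3a}\rceil$. A labelling that satisfies all edges gives
an independent set of size $k$.

Now suppose that no labelling satisfies more than an $\eta$-fraction, and let
$S\subseteq\Lambda$ contain no clique of size $C+1$. Let $U_S$ be the set of
first coordinates in $S$. Then $|U_S|\ge|S|/C$. For each $v\in U_S$ choose
$\ell(v)$ with $(v,\ell(v))\in S$. For any $w\in W$, the labels
$\pi_{vw}(\ell(v))$ from its neighbours $v\in U_S$ take at most $C$ values,
since $C+1$ different values would give a clique. Label $w$ with a most
frequent value, and label all remaining vertices arbitrarily. This satisfies
at least a $1/C$-fraction of the edges at $U_S$. By regularity,
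$|U_S|/(Ck)\le\eta$. Hence $|S|\le C^2\eta k<\theta k$.
\end{proof}

The next lemma determines which commodities will meet. A \emph{team} is an
ordered $r$-tuple of distinct elements of $[h]$. The \emph{incidence graph} of
a collection of teams has a node for each commodity and each team, and joins
every team to its members. The proof uses the deletion method of
Erd\H{o}s~\cite{Erdos}.

\begin{lemma}\label{lem:teams}
Let $r,g\ge2$ and $M\ge1$ be integers, let $\rho\in(0,1]$, and put
$D=\lceil16r\rho^{-r}\rceil$. For every $h\ge4(MDr^2)^g$ there are $M$
families of at most $Dh$ teams each with the following properties.
\begin{enumerate}
\item[(a)] For all $A_1,\dots,A_r\subseteq[h]$ of size at least $\rho h$, every
family contains a team in $A_1\times\dots\times A_r$.
\item[(b)] The incidence graph of all teams of all families has no cycle of
length at most $2g$.
\end{enumerate}
\end{lemma}

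\begin{proof}
For each family draw $Dh$ tuples independently and uniformly from $[h]^r$. Fix
a family and sets $A_1,\dots,A_r$ as in~(a). The number of its tuples in
$A_1\times\dots\times A_r$ is binomial with mean at least $16rh$. By
Chernoff's bound it is at most $h$ with probability at most $e^{-2rh}$. Since
$M\le h$, we have $M2^{rh}e^{-2rh}<1/2$. So with probability greater than
$1/2$ all these numbers exceed $h$.

A \emph{defect} consists of a cyclic sequence of $l$ different draws, where
$1\le l\le g$, and two different positions $p_j,p_j'$ in the $j$th draw, such
that entry $p_j'$ of draw $j$ equals entry $p_{j+1}$ of draw $j+1$ for all $j$
modulo $l$. A tuple with a repeated entry gives a defect with $l=1$. A cycle
of length $2l\le2g$ in the incidence graph also gives a defect. The $2l$
entries involved are independent, so the expected number of defects is at most
\[
\sum_{l=1}^g(MDh\,r^2)^l\,h^{-l}\le2(MDr^2)^g\le h/2 .
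\]
With probability at least $1/2$ there are at most $h$ defects. Choose an
outcome for which both events occur, and delete one draw from every defect. At
most $h$ draws are deleted, so (a) and (b) hold.
\end{proof}

\paragraph{The parameters.}
Fix an integer $C\ge1$ and $\varepsilon\in(0,1]$. Put $r=C+1$ and
$\theta=\varepsilon/(8C)$, and take $\Delta$ from Lemma~\ref{lem:conflict}.
Define
\begin{equation}\label{eq:param}
\begin{gathered}
\rho=\theta/\Delta,\qquad D=\lceil16r\rho^{-r}\rceil,\qquad
T=r\Delta^C,\qquad R=\lceil8C\Delta/\varepsilon\rceil,\\
M=RT,\qquad g=\lceil12CrMD\Delta/\varepsilon\rceil,\qquad h_0=4(MDr^2)^g .
\end{gathered}
\end{equation}
Fix any $h\ge h_0$. Take $M$ families from Lemma~\ref{lem:teams} and index
them as $\mathcal T_{\beta,\tau}$ with $\beta\in[R]$ and $\tau\in[T]$. The
teams of $\mathcal T_{\beta,1},\dots,\mathcal T_{\beta,T}$ form \emph{block}
$\beta$.

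\paragraph{The base graph.}
The vertices of the graph $B$ are the teams and $2h$ distinct terminals
$s_i,t_i$. For each $i$ it contains a path $B_i$ from $s_i$ to $t_i$ whose
inner vertices are the teams containing $i$, in nondecreasing order of their
blocks. These paths have separate edges, and $B$ has no other edges. So every
terminal has degree $1$ in $B$, and the teams of a block that contain $i$ are
consecutive on $B_i$. The families and $B$ depend only on $C,\varepsilon,h$.

\paragraph{The network.}
Let $(\Gamma,k)$ be an instance of Lemma~\ref{lem:conflict}. A vertex of
$\Gamma$ lies in at most $\Delta^C$ cliques of size $r$, so each such clique
meets fewer than $T$ others. By greedy colouring we partition the $r$-cliques
into classes $Q_1,\dots,Q_T$, each consisting of vertex-disjoint cliques. We
fix an order on the vertices of every clique.

For each $i\in[h]$ and $x\in\Lambda$ we create an $s_i$--$t_i$-path, the
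\emph{lane} $(i,x)$. It is a copy of $B_i$ in which every team $b$ is expanded
into an edge $e(b,i,x)$, called a \emph{station}. The other edges of the lane
are copies of edges of $B_i$ and are called \emph{links}. At first, lanes have
only terminals in common. Then, for every team
$b=(i_1,\dots,i_r)\in\mathcal T_{\beta,\tau}$ and every clique
$(x_1,\dots,x_r)\in Q_\tau$, we identify the stations
\begin{equation}\label{eq:glue}
e(b,i_1,x_1),\ \dots,\ e(b,i_r,x_r)
\end{equation}
into a single edge, matching the ends that face the sources. The resulting
graph is $G$.

Each station takes part in at most one identification, since the cliques in
$Q_\tau$ are disjoint. The members of a team are distinct, so we obtain the
following property.
\begin{itemize}
\item[$(*)$] Different stations of $G$ are vertex-disjoint. A station lies on
at most one lane of each commodity. The edges adjacent to it are two links of
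each lane through it, one at either end.
\end{itemize}
Every terminal has degree $|\Lambda|$ in $G$. There are at most $rMDh$
incidences between teams and commodities, so
\begin{equation}\label{eq:size}
|E|\le(2rMDh+h)|\Lambda|\le3rMD\Delta\,hk .
\end{equation}

An $s_i$--$t_i$-path \emph{follows lane $(i,x)$ in block $\beta$} if it
contains $e(b,i,x)$ for every team $b$ of block $\beta$ that contains $i$. If
there is no such team, the condition holds for every $x$.

\begin{lemma}\label{lem:follow}
Let $P$ be an $s_i$--$t_i$-path in $G$ with at most $g$ edges, and suppose that
$z$ of its inner vertices are terminals. Then there are at least $R-z$ blocks
in each of which $P$ follows some lane of commodity $i$.
\end{lemma}

\begin{proof}
Let $J$ be the set of commodities that have a link on $P$. Then $i\in J$ and
$|J|\le g$. We claim that $F=\bigcup_{j\in J}B_j$ is a forest. A cycle in $F$
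would contain no terminal and would not lie in a single $B_j$. Cut it into
maximal subpaths that each lie in one $B_j$. This gives a closed walk
$b_1,j_1,b_2,j_2,\dots,b_1$ in the incidence graph with at least two teams.
Its teams are distinct, and cyclically consecutive commodities are distinct.
The walk thus never turns back, so it contains a cycle. All commodities on
this cycle belong to $J$, so its length is at most $2g$. This contradicts
Lemma~\ref{lem:teams}(b).

Let $v_0=s_i,v_1,\dots,v_z,v_{z+1}=t_i$ be the terminals on $P$ in order, and
let $P_l$ be the subpath from $v_l$ to $v_{l+1}$. Map every station to its team
and every link to the edge of $B$ that it copies. This sends $P_l$ to a walk
in $F$. Two consecutive links of $P_l$ are different edges adjacent to the
same station. By $(*)$ they have different images. The walk therefore never
turns back, and so it is the unique $v_l$--$v_{l+1}$-path in $F$.

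All $v_l$ lie in the tree of $F$ that contains $B_i$. Let $a_l$ be the vertex
of $B_i$ nearest to $v_l$ in this tree, so that $a_0=s_i$ and $a_{z+1}=t_i$.
At least $R-z$ blocks contain none of $a_1,\dots,a_z$. Let $\beta$ be such a
block, and let $I$ be the interval of its teams on $B_i$. If $I$ is empty,
there is nothing to prove. Otherwise there is an $l$ such that $a_l$ lies
strictly before $I$ and $a_{l+1}$ lies strictly after $I$. The image of $P_l$
then contains the entire segment of $B_i$ from $a_l$ to $a_{l+1}$.

So $P_l$ has a sequence of consecutive links of commodity $i$ that enters $I$,
traverses it and leaves it. By $(*)$, any two consecutive links in this
sequence belong to the same lane and are attached to opposite ends of their
common station. Hence all these links belong to one lane $(i,x)$, and $P$
contains $e(b,i,x)$ for every $b\in I$.
\end{proof}

\begin{lemma}\label{lem:gap}
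In case (i) of Lemma~\ref{lem:conflict}, $G$ has $hk$ edge-disjoint paths, $k$
for each commodity. In case (ii), every routing in $G$ of congestion at most
$C$ has fewer than $\varepsilon hk$ paths.
\end{lemma}

\begin{proof}
By~\eqref{eq:glue}, two different lanes $(i,x)$ and $(j,y)$ can share an edge
only if $x$ and $y$ are adjacent in $\Gamma$. In case (i) we therefore take
the lanes $(i,x)$ for all $i\in[h]$ and all $x$ in an independent set of size
$k$.

In case (ii), suppose that a routing of congestion at most $C$ has at least
$\varepsilon hk$ paths. By~\eqref{eq:param} and~\eqref{eq:size}, the number of
its paths with more than $g$ edges is at most
\[
C|E|/g\le\varepsilon hk/4 .
\]
A terminal is an inner vertex of at most $C|\Lambda|/2$ paths. There are $2h$
terminals, so the number of paths with more than $R/2$ inner terminals is at
most
\[
\frac{Ch|\Lambda|}{R/2}\le\frac{2C\Delta hk}{R}\le\varepsilon hk/4 .
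\]
At least $\varepsilon hk/2$ paths are of neither kind. By
Lemma~\ref{lem:follow}, each of them follows a lane in at least $R/2$ blocks.
Hence there is a block $\beta$ in which at least $\varepsilon hk/4$ paths
follow a lane.

Call $(i,x)$ \emph{occupied} if some path of commodity $i$ in the routing
follows it in block $\beta$. Let $m_i$ be the number of paths of commodity $i$
that follow a lane in this block. Then at least $m_i/C$ lanes of commodity $i$
are occupied. Indeed, if $i$ belongs to a team of the block, each lane is
followed by at most $C$ paths. If it does not and $m_i>0$, all $|\Lambda|$
lanes are occupied, while $m_i\le C|\Lambda|$ because $s_i$ has degree
$|\Lambda|$. In total, at least $\varepsilon hk/(4C)=2\theta hk$ lanes are
occupied.

Put
\[
A_x=\{i\in[h]:(i,x)\text{ is occupied}\},\qquad
S=\{x\in\Lambda:|A_x|\ge\rho h\}.
\]
Then
\[
2\theta hk\le\sum_{x\in\Lambda}|A_x|\le h|S|+\rho h|\Lambda|
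\le h|S|+\theta hk,
\]
so $|S|\ge\theta k$. By (ii), $S$ contains an $r$-clique. Write it in its fixed
order as $(x_1,\dots,x_r)$, and let $Q_\tau$ be its class. By
Lemma~\ref{lem:teams}(a), the family $\mathcal T_{\beta,\tau}$ contains a team
$b=(i_1,\dots,i_r)$ with $i_p\in A_{x_p}$ for all $p$. The
edge~\eqref{eq:glue} then lies on paths of $r=C+1$ different commodities, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa\ge1$ with the following property. Fix an
integer $C\ge1$, a number $\varepsilon\in(0,1]$ and an integer $h$ with
\[
\log h\ge(2C/\varepsilon)^{\kappa C}.
\]
Given an undirected graph with unit capacities and $h$ terminal pairs, and an
integer $k\ge1$ in unary, it is \NP-hard to distinguish between these cases:
\begin{description}
\item[\textsc{Yes}:] there are $hk$ edge-disjoint paths, $k$ for each
commodity;
\item[\textsc{No}:] every routing of congestion at most $C$ has fewer than
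$\varepsilon hk$ paths.
\end{description}
\end{theorem}

\begin{proof}
Put $L=2C/\varepsilon\ge2$. The numbers $r$, $1/\theta$, $\Delta$, $1/\rho$
and $R$ are at most $L^{O(1)}$. Hence $D$, $T$, $M$ and $g$ are at most
$L^{O(C)}$, where all implied constants are absolute. It follows that
$\log h_0=2+g\log(MDr^2)\le L^{\kappa C}$ for a suitable $\kappa$, so the
construction applies to $h$.

The teams do not depend on the input and can be built into the reduction. The
graph $\Gamma$ has bounded degree, so its $r$-cliques and the graph $G$ can be
computed in polynomial time. The theorem follows from
Lemmas~\ref{lem:conflict} and~\ref{lem:gap}.
\end{proof}

For $\varepsilon=1$, every choice of $k$ paths per commodity in a
\textsc{No}-instance puts at least $C+1$ paths on some edge. This gives the
following counterpart to Corollary~\ref{cor:three}.

\begin{corollary}
Fix integers $C\ge1$ and $h$ with $\log h\ge(2C)^{\kappa C}$. For totally
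uniform flow with $h$ commodities it is \NP-hard to achieve any ratio greater
than $1/(C+1)$, even with unit capacities and $k_1=\dots=k_h$.
\end{corollary}

\section{Approximating nonuniform and half-integral flow}
\label{sec:nonuniform}

For two commodities, twice the prescribed number of paths suffices to match
the total value of the best totally uniform flow in polynomial
time~\cite[Lemma~2]{EH}. For large $h$, no constant fraction of this value can
be guaranteed, even with a constant factor more paths and arbitrary chunk
sizes. Put
\[
C(h)=\left\lfloor\frac{\log\log h}{2\kappa\log\log\log h}\right\rfloor .
\]

\begin{theorem}\label{thm:nonuniform}
Fix a sufficiently large $h$. Given an undirected graph with unit capacities,
$h$ terminal pairs and an integer $k\ge1$, it is \NP-hard to distinguish
between these cases:
\begin{description}
\item[\textsc{Yes}:] there is a totally uniform $(k,\dots,k)$-splittable flow
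with total flow $hk$;
\item[\textsc{No}:] for every $q\ge1$, every feasible flow on at most $qhk$
paths, with arbitrary path values, has total flow less than $(q+1)hk/C(h)$.
\end{description}
\end{theorem}

\begin{proof}
Let $C=C(h)$ and $\varepsilon=1/C$. For large $h$ we have $C\ge1$ and
$2C\le\log\log h$. Hence
\[
\kappa C\log(2C/\varepsilon)\le2\kappa C\log(2C)\le\log\log h,
\]
and Theorem~\ref{thm:main} applies. In a \textsc{Yes}-instance we send one
unit along each of the disjoint paths.

In a \textsc{No}-instance, consider a feasible flow on at most $qhk$ paths.
The paths of value greater than $1/(C+1)$ form a routing of congestion at most
$C$. There are thus fewer than $hk/C$ of them, and each carries at most one
unit. The other paths carry at most $qhk/(C+1)$ in total.
\end{proof}

\begin{corollary}
Unless $\PP=\NP$, for every sufficiently large fixed $h$ no polynomial time
algorithm for undirected $\kk$-splittable flow with $h$ commodities has ratio
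\[
\frac{2}{C(h)}=\Theta\!\left(\frac{\log\log\log h}{\log\log h}\right).
\]
This holds for total flow and for concurrent flow with equal demands, and for
each of the totally uniform, uniform and unrestricted variants.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:nonuniform} with $q=1$ and $k_i=d_i=k$. The flow in the
\textsc{Yes} case is feasible for all three variants, and has total flow $hk$
and concurrent flow $1$. In the \textsc{No} case every $\kk$-splittable flow
has total flow less than $2hk/C(h)$, and hence concurrent flow less than
$2/C(h)$.
\end{proof}

Finally, consider the problem of maximizing the total flow when the number of
paths is unrestricted but all path values are multiples of $1/2$. For two
commodities and integral capacities it is solved by Hu's theorem~\cite{Hu}.

\begin{corollary}
There is an absolute constant $\gamma>0$ such that, for every sufficiently
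large fixed $h$, it is \NP-hard to achieve ratio $(\log h)^{-\gamma}$ for
maximum half-integral flow with $h$ commodities in undirected graphs with unit
capacities.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $C=2$ and
$\varepsilon=4(\log h)^{-1/(2\kappa)}$. A half-integral flow of value $v$ is a
routing of $2v$ paths with congestion at most $2$. So the optimum is at least
$hk$ in the \textsc{Yes} case and less than $\varepsilon hk/2$ in the
\textsc{No} case. For large $h$ we can take $\gamma=1/(3\kappa)$.
\end{proof}

\end{document}
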